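# A short convergence proof for an alternated inertial algorithm for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wu, Shehu and Huang proposed an alternated inertial subgradient extragradient algorithm for finding a solution of a variational inequality that is also a fixed point of a quasi-nonexpansive mapping $T$. We give a short proof of its weak convergence, built on one Fejér inequality for the extrapolated points. We keep their setting and parameter ranges: the operator is pseudomonotone, uniformly continuous, and sequentially weakly continuous on the feasible set, $I-T$ is demiclosed at zero, and a common solution exists. Every infinite sequence of iterates converges weakly to a solution of the variational inequality. The limit is a fixed point of $T$ if the relaxation parameters satisfy $\sum\kappa_n=\infty$. This condition is missing from the original statement, and we show that it cannot be weakened.

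**Keywords:** variational inequality; fixed point; alternated inertia; Fejér monotonicity

**Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. We write

$$S=\{q\in D:\langle Aq,x-q\rangle\ge0\ \text{ for all }x\in D\},\qquad \Delta=S\cap\operatorname{Fix}(T).$$

Thus $S$ is the solution set of the variational inequality, and the problem is to find a point of $\Delta$.

For monotone Lipschitz $A$, Korpelevich's extragradient method [1] approximates a point of $S$ using two projections onto $D$ per step. Censor, Gibali and Reich [2] made the second one a projection onto a half-space:

$$s_n=P_D(x_n-\tau Ax_n),\qquad x_{n+1}=P_{\mathcal H_n}(x_n-\tau As_n),\tag{1.1}$$

where $\mathcal H_n=\{x:\langle x_n-\tau Ax_n-s_n,x-s_n\rangle\le0\}$. Thong and Hieu [3] combined (1.1) with inertia, a line search and a fixed point step. Inertia applied only at every second step goes back to Mu and Peng [4], and Shehu and Iyiola [5] used it for variational inequalities.

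Wang, Wu, Shehu and Huang [6] brought these ingredients together in Algorithm 1 below, with a line search of the inner-product type found in [7]. Their main result [6, Theorem 3.2] asserts weak convergence to a point of $\Delta$. Their proof, the only one we know, estimates the even iterates two steps at a time. It identifies weak cluster points through a vanishing perturbation of the test point followed by Minty's lemma. That device appears in Vuong [8] and remains in use, for instance in [9].

Our proof makes two simplifications.

- Iutzeler and Hendrickx [10, Section 3.3] observed that alternated inertia is alternated relaxation. Following them, we study the extrapolated points $h_n$ in place of the iterates $x_n$. The whole sequence $\{h_n\}$ satisfies one Fejér inequality, so even and odd indices need no separate analysis.
- We identify weak cluster points with a single fixed test point. No perturbation sequence or division by $\|Ax_n\|$ is needed. The same lemma covers step sizes tending to zero and shows that the line search terminates, two matters left untreated in [6].

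The statement in [6] needs one correction. It allows the relaxation parameters $\kappa_n$ to be summable, and it is false for every such choice (Example 4.1). Its proof tacitly takes $\kappa_n$ to be bounded away from zero. We require only $\sum\kappa_n=\infty$, and so obtain the theorem for exactly those parameters for which it is true.

Section 2 collects standard facts, Section 3 contains the proof, and Section 4 gives two examples.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

**Definition 2.1.** The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *sequentially weakly continuous on $D$* if $y_k\in D$ and $y_k\rightharpoonup y$ imply $Ay_k\rightharpoonup Ay$.

**Definition 2.2.** The mapping $T$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at zero* if $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$ imply $Tu=u$.

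For $x,y\in H$ and $\lambda\in\mathbb R$,

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

The projection onto a nonempty closed convex set $C$ is nonexpansive, and for $y\in C$,

$$y=P_Cu\iff\langle u-y,x-y\rangle\le0\ \text{ for all }x\in C.\tag{2.2}$$

**Lemma 2.1** (Opial [11]). *Let $C\subset H$ be nonempty. If $\lim\|u_n-p\|$ exists for every $p\in C$, and every weak sequential cluster point of $\{u_n\}$ lies in $C$, then $\{u_n\}$ converges weakly to a point of $C$.*

The next fact is also well known; see, for example, [12].

**Lemma 2.2.** *If $u,v\in H$ and $0<\tau\le t$, then $\|u-P_D(u-tv)\|\le\frac t\tau\|u-P_D(u-\tau v)\|$.*

*Proof.* Put $s=P_D(u-\tau v)$ and $\rho=t/\tau$. By (2.2),

$$s=P_D\big(s+\rho(u-\tau v-s)\big)=P_D\big(u-tv+(\rho-1)(u-s)\big).$$

Hence $\|s-P_D(u-tv)\|\le(\rho-1)\|u-s\|$, and the triangle inequality gives the claim. □

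## 3. Main results

Fix $\gamma>0$ and $l,\mu\in(0,1)$. The following conditions are in force throughout this section. Parts (a) and (b) are Assumption 3.1 of [6]. Part (c) lists the hypotheses on $T$ and $\Delta$ used there.

**Assumption 3.1.**

(a) *$A$ is pseudomonotone, uniformly continuous on $H$, and sequentially weakly continuous on $D$.*

(b) *$\frac{1-\mu}4<\varpi<\frac{1-\mu}2$ and $0<\kappa_n<\min\big\{\frac{1-\mu-2\varpi}{2\varpi},\frac{1-\varpi}{1+\varpi}\big\}$.*

(c) *$T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Delta\ne\emptyset$.*

For a point $h\in H$ and a trial step $\tau>0$, form

$$s=P_D(h-\tau Ah),\qquad \mathcal H=\{x:\langle h-\tau Ah-s,x-s\rangle\le0\},\qquad e=P_{\mathcal H}(h-\tau As).$$

Note that $D\subset\mathcal H$ by (2.2). We say that $\tau$ is *accepted at $h$* if

$$\tau\langle As-Ah,s-e\rangle\le\mu\|h-s\|\,\|s-e\|,$$

and *rejected* otherwise. By the Cauchy–Schwarz inequality, a rejected step satisfies

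$$\mu\|h-s\|<\tau\|Ah-As\|.\tag{3.1}$$

---

**Algorithm 1** ([6]). Choose $x_0,x_1\in H$. For $n=1,2,\dots$:

**Step 1.** Put $h_n=x_n$ for even $n$, and $h_n=x_n+\varpi(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Let $\tau_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $h_n$, and let $s_n,e_n$ be the corresponding points $s,e$.

**Step 3.** Put $x_{n+1}=(1-\kappa_n)e_n+\kappa_nTe_n$.

---

In [6] the iteration stops if $s_n=h_n$, in which case $h_n\in S$. The convergence theorem concerns infinite runs, so we omit this test. Every infinite run of the original algorithm is a run of the one above.

Our first lemma recognizes points of $S$. Its test point is chosen on a segment, as in Minty's classical argument [13].

**Lemma 3.1.** *Let $u_k\rightharpoonup q$, $t_k>0$ and $y_k=P_D(u_k-t_kAu_k)$, and suppose that $u_k-y_k\to0$. If for each $k$ either $t_k=\gamma$ or $t_k$ is rejected at $u_k$, then $q\in S$.*

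*Proof.* We have $y_k\rightharpoonup q$, so $q\in D$ and $Ay_k\rightharpoonup Aq$. Uniform continuity gives $Au_k-Ay_k\to0$. By (3.1),

$$\frac{\|u_k-y_k\|}{t_k}\le\max\Big\{\frac{\|u_k-y_k\|}\gamma,\frac{\|Au_k-Ay_k\|}\mu\Big\}\to0.$$

Hence, by (2.2), every $x\in D$ satisfies

$$\langle Ay_k,x-y_k\rangle\ge\Big\langle\frac{u_k-y_k}{t_k}+Ay_k-Au_k,\ x-y_k\Big\rangle\to0.\tag{3.2}$$

Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in D$. By continuity there is $\delta\in(0,1)$ such that $w=q+\delta(x-q)$ satisfies $\langle Aw,x-q\rangle<0$. Then

$$\langle Aw,y_k-w\rangle\to-\delta\langle Aw,x-q\rangle>0.$$

For large $k$, pseudomonotonicity therefore gives $\langle Ay_k,y_k-w\rangle\ge0$, and so

$$\langle Ay_k,x-y_k\rangle\le\langle Ay_k,x-w\rangle\to(1-\delta)\langle Aq,x-q\rangle<0.$$

This contradicts (3.2). □

In particular, the line search terminates. Indeed, suppose that every $t_k=\gamma l^k$ is rejected at $h$. The points $y_k=P_D(h-t_kAh)$ converge, so $\{Ay_k\}$ is bounded and (3.1) gives $h-y_k\to0$. Lemma 3.1 yields $h\in S$. But then $y_k=h$ by (2.2), and (3.1) reads $0<0$.

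Next, put $\theta_n=\varpi$ for even $n$ and $\theta_n=0$ for odd $n$. Since $h_n=x_n$ for even $n$, Step 1 says that

$$h_{n+1}=x_{n+1}+\theta_n(x_{n+1}-h_n)\qquad(n\ge1).\tag{3.3}$$

Define

$$a_n=\|h_n-s_n\|,\qquad r_n=\|Te_n-e_n\|,\qquad R_n=(1-\mu^2)a_n^2+\kappa_n(1-\kappa_n)r_n^2.$$

The proof of the next lemma begins with the usual subgradient extragradient estimate [2]. It also shows that $\|e_n-s_n\|\le\mu a_n$, a relative error bound of the kind used by Solodov and Svaiter [14].

**Lemma 3.2.** *For every $n\ge1$:*

(i) *$\|e_n-h_n\|\le(1+\mu)a_n$ and $\varpi\|x_{n+1}-h_n\|^2\le(1-\varpi)R_n$;*

(ii) *$\|h_{n+1}-p\|^2\le\|h_n-p\|^2-\varpi R_n$ for all $p\in\Delta$;*

(iii) *$\|h_{n+1}-q\|\le\|h_n-q\|+2\kappa_nr_n$ for all $q\in S$.*

*Proof.* We drop the index $n$ and put $b=\|s-e\|$. Let $p\in D$ satisfy $\langle As,s-p\rangle\ge0$. This holds for $p=s$, and by pseudomonotonicity for every $p\in S$. Using in turn (2.2) for $P_{\mathcal H}$, the choice of $p$, the acceptance of $\tau$, and $e\in\mathcal H$, we get

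$$\begin{aligned}\langle h-e,p-e\rangle&\le\tau\langle As,p-e\rangle\le\tau\langle As,s-e\rangle\\&\le\tau\langle Ah,s-e\rangle+\mu ab\le\langle h-s,s-e\rangle+\mu ab.\end{aligned}\tag{3.4}$$

(i) For $p=s$, (3.4) reads $b^2\le\mu ab$. Hence $\|e-h\|\le a+b\le(1+\mu)a$. By the Cauchy–Schwarz inequality,

$$\|x_{n+1}-h\|^2\le\big((1+\mu)a+\kappa r\big)^2\le\Big(\frac{1+\mu}{1-\mu}+\frac\kappa{1-\kappa}\Big)R.$$

The two upper bounds on $\kappa$ in (b) say that $\frac{2\varpi}{1-\mu}$ and $\frac\varpi{1-\kappa}$ are both less than $\frac1{1+\kappa}$. Therefore

$$\varpi\Big(\frac{1+\mu}{1-\mu}+\frac\kappa{1-\kappa}\Big)=\frac{2\varpi}{1-\mu}+\kappa\,\frac\varpi{1-\kappa}-\varpi<1-\varpi.$$

(ii) For $p\in\Delta$, (3.4) gives

$$\|h-p\|^2-\|e-p\|^2=\|h-e\|^2-2\langle h-e,p-e\rangle\ge a^2+b^2-2\mu ab\ge(1-\mu^2)a^2.$$

By (2.1) and quasi-nonexpansiveness,

$$\|x_{n+1}-p\|^2\le\|e-p\|^2-\kappa(1-\kappa)r^2\le\|h-p\|^2-R.$$

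Now (3.3), (2.1) and (i) yield

$$\begin{aligned}\|h_{n+1}-p\|^2&=(1+\theta)\|x_{n+1}-p\|^2-\theta\|h-p\|^2+\theta(1+\theta)\|x_{n+1}-h\|^2\\&\le\|h-p\|^2-(1+\theta)\big(R-\theta\|x_{n+1}-h\|^2\big)\le\|h-p\|^2-\varpi R.\end{aligned}$$

(iii) Apply (ii) to this single step with the identity in place of $T$. This leaves $h,s,e$ unchanged, and replaces $x_{n+1}$ by $e$ and $\Delta$ by $S$. Thus $\|e+\theta(e-h)-q\|\le\|h-q\|$ for $q\in S$. The point $h_{n+1}$ differs from $e+\theta(e-h)$ by $(1+\theta)\kappa(Te-e)$, which has norm at most $2\kappa r$. □

**Theorem 3.3.** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$. If $\sum\kappa_n=\infty$, this point belongs to $\Delta$.*

*Proof.* By Lemma 3.2(ii), $\{h_n\}$ is bounded, $\lim\|h_n-p\|$ exists for every $p\in\Delta$, and $\sum R_n<\infty$. From Lemma 3.2(i) and $1-\kappa_n>\varpi$ we obtain

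$$a_n\to0,\qquad e_n-h_n\to0,\qquad x_{n+1}-h_n\to0,\qquad\sum\kappa_nr_n^2<\infty.\tag{3.5}$$

It therefore suffices to prove the assertions for $\{h_n\}$.

Put $t_n=\min\{\gamma,\tau_n/l\}$. Either $t_n=\gamma$, or $t_n$ is the last trial step rejected at $h_n$. By Lemma 2.2,

$$\|h_n-P_D(h_n-t_nAh_n)\|\le a_n/l\to0.$$

So Lemma 3.1 shows that every weak cluster point of $\{h_n\}$ lies in $S$.

*Case 1: $\sum\kappa_n=\infty$.* Let $h_{n_k}\rightharpoonup q$. By Lemma 2.1 it is enough to show that $q\in\Delta$. If $\inf\kappa_n>0$, this is immediate from demiclosedness, since (3.5) gives $r_n\to0$ and $e_{n_k}\rightharpoonup q$.

In general (3.5) gives $\liminf r_n=0$, and we pass to a later index with small residual, a familiar device for diminishing step sizes (compare [15]). Choose positive $\varepsilon_k\to0$ with $\sum_{j\ge n_k}\kappa_jr_j^2\le\varepsilon_k^2$. Let $m_k$ be the first index $m\ge n_k$ with $r_m\le\varepsilon_k$. For $n_k\le j<m_k$ we have $r_j\le r_j^2/\varepsilon_k$. Since $q\in S$, Lemma 3.2(iii) gives

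$$\|h_{m_k}-q\|\le\|h_{n_k}-q\|+2\varepsilon_k.\tag{3.6}$$

After passing to a subsequence, $h_{m_k}\rightharpoonup z\in S$. As $e_{m_k}\rightharpoonup z$ and $r_{m_k}\to0$, demiclosedness gives $z\in\Delta$. Hence $d=\lim\|h_n-z\|$ exists. Letting $n$ run through $m_k$ and through $n_k$ in

$$\|h_n-q\|^2=\|h_n-z\|^2+2\langle h_n-z,z-q\rangle+\|z-q\|^2,$$

we obtain from (3.6) that $d^2+\|z-q\|^2\le d^2-\|z-q\|^2$. Thus $q=z\in\Delta$.

*Case 2: $\sum\kappa_n<\infty$.* Here $\sum2\kappa_nr_n\le\sum\kappa_n(1+r_n^2)<\infty$. By Lemma 3.2(iii), the sequence $\|h_n-q\|+2\sum_{j\ge n}\kappa_jr_j$ is nonincreasing for every $q\in S$. So $\lim\|h_n-q\|$ exists, and Lemma 2.1 applies with $C=S$. □

## 4. Examples

The first example shows that the divergence of $\sum\kappa_n$ is necessary. The second shows that the step sizes can tend to zero, so the argument must allow for this. The stopping test of [6] is never met in either example.

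**Example 4.1.** Take any parameters satisfying (b) with $\sum\kappa_n<\infty$. Let $H=D=\mathbb R^2$ and $A(\xi,\eta)=T(\xi,\eta)=(\xi,0)$. Then (a) and (c) hold, with $S=\{0\}\times\mathbb R$ and $\Delta=\{(0,0)\}$.

Start from $x_0=x_1=(1,1)$ and write $h_n=(\xi_n,\eta_n)$. The set $\mathcal H$ is the whole plane, and (3.3) gives

$$\xi_{n+1}=\big(1-(1+\theta_n)\tau_n(1-\tau_n)\big)\xi_n,\qquad\eta_{n+1}=\big(1-(1+\theta_n)\kappa_n\big)\eta_n.$$

Since $\tau_n(1-\tau_n)\le\frac14$, we have $\xi_n>0$, and hence $s_n\ne h_n$, for all $n$. The numbers $(1+\theta_n)\kappa_n$ lie in $(0,1)$ and are summable, so $\lim\eta_n>0$. By (3.5), the limit of $\{x_n\}$ is not in $\Delta$.

**Example 4.2.** Take any parameters satisfying (b). Let $H=D=\mathbb R$, $A\xi=\operatorname{sgn}(\xi)\sqrt{|\xi|}$, $T=I$ and $x_0=x_1=1$. Then (a) and (c) hold, with $S=\Delta=\{0\}$.

At a point $h>0$ we have $s-e=\tau(As-Ah)\ne0$, so acceptance means $|As-Ah|\le\mu Ah$. This forces $0<s<h$, that is, $\tau<\sqrt h$. Moreover, $\tau As=h(1-s/h)\sqrt{s/h}<h/2$. By induction, $h_{n+1}=h_n-(1+\theta_n)\tau_nAs_n>0$ for all $n$. Theorem 3.3 gives $h_n\to0$, and therefore $\tau_n\to0$.

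## 5. Conclusions

The convergence of Algorithm 1 follows from a Fejér estimate for the extrapolated points, a direct argument for weak limits, and Opial's lemma. Under Assumption 3.1 the iterates converge weakly to a solution of the variational inequality. The limit is guaranteed to be a fixed point of $T$ precisely when $\sum\kappa_n=\infty$.
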